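# A Midpoint Proof of the Smoothing Error Estimate for Discretized Nonsmooth Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of X. Chen's $O(\epsilon)$ error estimate for the smoothing of a discretized nonsmooth optimal control problem. On a fixed mesh, if an optimal solution satisfies Chen's nondegeneracy condition, then every nearby solution of the smoothed problem is within $O(\epsilon)$ of it. The proof tests both problems at the midpoint of the two controls and applies the parallelogram law. It needs no optimality system or generalized derivative. Nearness is automatic for small $\epsilon$ if the optimal solution is unique, and an example shows that it cannot be omitted in general. For the five-point scheme we also recover the $O(h^\gamma+\epsilon)$ estimate of the objective value, under Hölder regularity and an approximation assumption on the discrete control.

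**Key words.** Optimal control, smoothing approximation, error estimate, parallelogram law, finite difference method

**AMS subject classifications.** 49M25, 49K40, 90C31

## 1 Introduction

Chen [3] studied the approximation of the optimal control problem

$$
\begin{array}{ll}
\text{minimize} & J(y,u)=\frac12\int_\Omega (y-z_d)^2dx+\frac\alpha2\int_\Omega (u-u_d)^2dx\\
\text{subject to} & -\triangle y+\lambda\max(0,y)=u+g\ \text{ in }\Omega,\quad y=0\ \text{ on }\partial\Omega,\\
& u\le q\ \text{ a.e. in }\Omega,
\end{array}\tag{1.1}
$$

where $\alpha,\lambda>0$, $z_d,u_d\in L^2(\Omega)$, $g\in C(\Omega)$ and $q\in L^\infty(\Omega)$. Finite differences, or lumped finite elements, turn it into

$$
\begin{array}{ll}
\text{minimize} & J_h(Y,U)=\frac12(Y-Z_d)^TH(Y-Z_d)+\frac\alpha2(U-U_d)^TM(U-U_d)\\
\text{subject to} & AY+\lambda D\max(0,Y)=NU+c,\qquad U\le b.
\end{array}\tag{1.2}
$$

The unknowns are $Y\in R^n$ and $U\in R^m$. The matrices $H,M,A,D$ are symmetric positive definite, $D$ is diagonal, and $N\in R^{n\times m}$ is arbitrary. The smoothed problem is

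$$
\begin{array}{ll}
\text{minimize} & J_h(Y,U)\\
\text{subject to} & R_\epsilon(Y,U):=AY+\lambda D\phi_\epsilon(Y)-NU-c=0,\qquad U\le b,
\end{array}\tag{1.3}
$$

where the nondecreasing function $\phi_\epsilon(t)=\frac12(t+\sqrt{t^2+\epsilon^2})$, see [7], acts componentwise. For $\epsilon=0$ this is (1.2). For $\epsilon>0$ we have

$$
0\le\phi_\epsilon(t)-\max(0,t)=\frac{\epsilon^2}{2(\sqrt{t^2+\epsilon^2}+|t|)}\le\min\Big(\frac\epsilon2,\frac{\epsilon^2}{4|t|}\Big).\tag{1.4}
$$

Given a solution $(Y^*,U^*)$ of (1.2), let $E$ be the diagonal matrix with $E_{ii}=1$ if $Y_i^*>0$ and $E_{ii}=0$ otherwise, and put

$$
W=(A+\lambda DE)^{-1}N.
$$

We call the solution *nondegenerate* if the $i$th row of $W$ vanishes whenever $Y_i^*=0$. This condition comes from [2], and it includes the case where $Y^*$ has no zero component. The main estimate of [3], Theorem 2.3 there, compares a nondegenerate solution with solutions $(Y^*_\epsilon,U^*_\epsilon)$ of (1.3):

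$$
\|Y^*_\epsilon-Y^*\|+\|U^*_\epsilon-U^*\|\le C\epsilon.\tag{1.5}
$$

Here $\|\cdot\|$ is the Euclidean norm and the mesh is fixed.

The only earlier proof of (1.5) known to us is the one in [3]. It takes first order conditions and differentiability results from [2], and shows that the generalized Jacobian of the optimality system is nonsingular. It then combines a uniform invertibility result [9], Clarke's mean value theorem [6], and a comparison of the inverses of two linearized state operators. Another possible route is general perturbation theory [1, Section 4.4.1]. For that one would have to establish quadratic growth and bound the Lipschitz constant of the difference of the reduced objectives.

Our proof needs none of these steps. We move the two minimizers by opposite vectors until their controls agree. The first stays feasible, and the second stays feasible up to $O(\epsilon^2)$. The new points are $O(\epsilon)$ apart, and the parallelogram law transfers this bound to the minimizers.

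The ingredients have familiar sources. The midpoint and the parallelogram law come from the classical proof of the Hilbert projection theorem [10, Theorem 4.10]. Christof and Hafemeyer [4], among others, treat tracking problems as nearest point problems. The monotonicity estimate for the state equation is standard, see [5, Section 4.1]. The local affine behaviour of the unsmoothed state at a nondegenerate solution was found in [2].

The statement in [3] needs one correction. It asserts (1.5) for any nondegenerate solution, and its proof infers global uniqueness from a local nonsingularity property. Tracking problems can have several global solutions [4, 8], and Example 2.1 shows that the assertion can then fail. We prove (1.5) for all smoothed solutions in a fixed neighborhood of the nondegenerate solution. This covers every case in which the assertion of [3] is true.

In Section 2.1 we prove existence, convergence and (1.5). In Section 2.2 we estimate the objective value of the five-point scheme under regularity and approximation assumptions. Theorems 2.1–2.4 correspond to the theorems with the same numbers in [3], and no result of [2] or [3] is assumed. Section 3 contains examples concerning the rate and the hypotheses.

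## 2 Convergence of the smoothed discrete problem

Let $\mathcal S_{h,\epsilon}$ be the solution set of (1.3), so that $\mathcal S_h=\mathcal S_{h,0}$ is that of (1.2). Write

$$
X=(Y,U),\qquad X_d=(Z_d,U_d),\qquad |X|^2=Y^THY+\alpha U^TMU.
$$

Then $J_h(X)=\frac12|X-X_d|^2$.

**Lemma 2.1** *For every $\epsilon\ge0$ and $U\in R^m$, the equation $R_\epsilon(Y,U)=0$ has exactly one solution $Y_\epsilon(U)$, and*

$$
\|Y-Y_\epsilon(U)\|\le\|A^{-1}\|\,\|R_\epsilon(Y,U)\|\qquad\text{for all }Y\in R^n.
$$

**Proof:** The map $R_\epsilon(\cdot,U)$ is the gradient of the strongly convex function

$$
\tfrac12Y^TAY+\lambda\sum_iD_{ii}\int_0^{Y_i}\phi_\epsilon(t)\,dt-Y^T(NU+c),
$$

so it has exactly one zero. For $e=Y-Y_\epsilon(U)$, monotonicity of $\phi_\epsilon$ gives $e^TR_\epsilon(Y,U)\ge e^TAe\ge\|e\|^2/\|A^{-1}\|$. Now apply the Cauchy–Schwarz inequality. ∎

Put $X_\epsilon(U)=(Y_\epsilon(U),U)$. Taking $Y=Y_0(U)$ in the lemma and using (1.4), we get for every $U$

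$$
|X_\epsilon(U)-X_0(U)|\le\kappa\epsilon,\qquad\kappa=\tfrac\lambda2\sqrt{n\|H\|}\,\|A^{-1}\|\,\|D\|.\tag{2.1}
$$

### 2.1 Problems (1.3) and (1.2)

In this subsection the data of (1.2) are fixed, and constants may depend on them. Let $\rho_\epsilon=\inf_{U\le b}|X_\epsilon(U)-X_d|$, so that the optimal value of (1.3) is $\frac12\rho_\epsilon^2$.

**Theorem 2.1** *For each $\epsilon\ge0$ the set $\mathcal S_{h,\epsilon}$ is nonempty and compact, and*

$$
|\rho_\epsilon-\rho_0|\le\kappa\epsilon.\tag{2.2}
$$

*In particular, $J_h\le\frac12(\rho_0+\kappa)^2$ on $\mathcal S_{h,\epsilon}$ for $0\le\epsilon\le1$.*

**Proof:** The feasible set is nonempty and closed, and $\mathcal S_{h,\epsilon}$ consists of its points nearest to $X_d$. Hence $\mathcal S_{h,\epsilon}$ is nonempty and compact. The triangle inequality and (2.1) give (2.2). ∎

**Theorem 2.2** *If $\epsilon_k\to0$ and $X^k\in\mathcal S_{h,\epsilon_k}$, then every accumulation point $\bar X$ of $(X^k)$ belongs to $\mathcal S_h$.*

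**Proof:** Since $R_\epsilon(X)$ is jointly continuous in $(\epsilon,X)$, the point $\bar X$ is feasible for (1.2). By (2.2), $|\bar X-X_d|=\rho_0$. ∎

The smoothed solutions need not approach a prescribed point of $\mathcal S_h$, even a nondegenerate one.

**Example 2.1** Take the five-point scheme on the unit square with $h=1/2$, so that $n=m=1$, $A=16$, $D=N=1$ and $H=M=1/4$. Let

$$
\lambda=96,\quad\alpha=1/256,\quad c=0,\quad Z_d=-20,\quad U_d=b=160.
$$

Then $\mathcal S_h=\{(-5,-80),(1,112)\}$, as verified in the Appendix. Both solutions are nondegenerate, and no family of smoothed solutions can satisfy (1.5) for both as $\epsilon\to0$.

**Theorem 2.3**

1. *Let $X^*=(Y^*,U^*)\in\mathcal S_h$ be nondegenerate. There are $\delta,C>0$ such that (1.5) holds for all $\epsilon\in(0,1]$ and all $X^*_\epsilon=(Y^*_\epsilon,U^*_\epsilon)\in\mathcal S_{h,\epsilon}$ with $|X^*_\epsilon-X^*|<\delta$.*
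2. *Let every point of $\mathcal S_h$ be nondegenerate. There is $C>0$ such that, for all small $\epsilon$, each $X^*_\epsilon\in\mathcal S_{h,\epsilon}$ satisfies (1.5) with some $X^*\in\mathcal S_h$. In particular, if $\mathcal S_h$ is a single nondegenerate point, then (1.5) holds for all $X^*_\epsilon\in\mathcal S_{h,\epsilon}$ and all small $\epsilon$.*

**Proof:** Put

$$
d=\tfrac12(U^*_\epsilon-U^*),\qquad w=Wd,\qquad X'=X^*+(w,d),\qquad X''=X^*_\epsilon-(w,d).
$$

Both $X'$ and $X''$ have the control $\bar U=\frac12(U^*+U^*_\epsilon)\le b$. Fix $\mu>0$ such that $|Y_i^*|\ge2\mu$ whenever $Y^*_i\ne0$. Choose $\delta$ so that $|X^*_\epsilon-X^*|<\delta$ implies $\|Y^*_\epsilon-Y^*\|+\|w\|\le\mu$. The states of all four points are then within $\mu$ of $Y^*$.

We first show that the shift $(w,d)$ hardly changes the residual. Let $\tau\ge0$, and let $Y$ and $Y+w$ be within $\mu$ of $Y^*$. Since $Aw-Nd=-\lambda DEw$, the $i$th component of $R_\tau(Y+w,U+d)-R_\tau(Y,U)$ is

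$$
\lambda D_{ii}\big[\phi_\tau(Y_i+w_i)-\phi_\tau(Y_i)-E_{ii}w_i\big].
$$

If $Y_i^*=0$, then $w_i=0$ by nondegeneracy, and the bracket vanishes. Otherwise $Y_i$ and $Y_i+w_i$ have the sign of $Y_i^*$ and modulus at least $\mu$. At such arguments $t$, (1.4) gives $0\le\phi_\tau(t)-E_{ii}t\le\tau^2/(4\mu)$. In both cases the bracket has modulus at most $\tau^2/(4\mu)$.

Use this with $\tau=0$ at $X^*$, and with $\tau=\epsilon$ at $X''$. We obtain $R_0(X')=0$ and $R_\epsilon(X'')=O(\epsilon^2)$. Here and below the constants are independent of $\epsilon$ and $X^*_\epsilon$. By Lemma 2.1,

$$
X'=X_0(\bar U),\qquad X''=X_\epsilon(\bar U)+O(\epsilon^2).
$$

These points lie in a fixed bounded set, on which $J_h$ is Lipschitz. The optimality of $X^*$, the optimality of $X^*_\epsilon$, and (2.1) therefore give, respectively,

$$
J_h(X^*)\le J_h(X'),\qquad J_h(X^*_\epsilon)\le J_h(X'')+O(\epsilon^2),\qquad|X''-X'|=O(\epsilon).\tag{2.3}
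$$

For any two points $S,T$, the parallelogram law reads

$$
|S-T|^2=4J_h(S)+4J_h(T)-8J_h\big(\tfrac12(S+T)\big).
$$

The pairs $X^*,X^*_\epsilon$ and $X',X''$ have the same midpoint. Subtracting the two identities and using (2.3), we find

$$
|X^*_\epsilon-X^*|^2=|X''-X'|^2+4\big[J_h(X^*)-J_h(X')\big]+4\big[J_h(X^*_\epsilon)-J_h(X'')\big]\le O(\epsilon^2).
$$

Equivalence of norms gives part 1.

For part 2, cover the compact set $\mathcal S_h$ by finitely many of the open balls from part 1. By Theorems 2.1 and 2.2, their union contains $\mathcal S_{h,\epsilon}$ for all small $\epsilon$. Take the largest of the corresponding constants. ∎

Thus, for a nondegenerate $X^*$, a family or sequence of smoothed solutions satisfies (1.5) as $\epsilon\to0$ if and only if it converges to $X^*$. The neighborhood in part 1 excludes only cases in which the estimate is false.

### 2.2 Problems (1.2) and (1.1)

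Now let $\Omega=(0,1)^2$, $h=1/(\nu+1)$ and $n=m=\nu^2$. Let $P$ denote evaluation at the interior grid points, and let $A$ be the five-point matrix of $-\triangle$. The remaining data are

$$
D=N=I,\quad H=M=h^2I,\quad Z_d=Pz_d,\quad U_d=Pu_d,\quad b=Pq,\quad c=Pg.
$$

Write $\|V\|_h=h\|V\|$, so that $\|V\|_h\le\|V\|_\infty$. The least eigenvalue of $A$ is $8h^{-2}\sin^2(\pi h/2)\ge8$. Hence $\|A^{-1}\|\le1/8$ and $\kappa\le\lambda/16$ on every mesh.

Fix $0<\gamma<1$. We call $(y,u)$ a *regular pair* if it is feasible for (1.1) and lies in $C^{2,\gamma}(\bar\Omega)\times C^{0,\gamma}(\bar\Omega)$. Constants in this subsection are independent of $h$ and of $\epsilon\in[0,1]$.

**Theorem 2.4** *Let $z_d,u_d$ be bounded. Suppose that a regular pair $(y^*,u^*)$ solves (1.1) and that $\|\max(0,Pu^*-b)\|_h=O(h^\gamma)$, which is automatic if $q$ is continuous. Then every $X^*_\epsilon\in\mathcal S_{h,\epsilon}$ satisfies*

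$$
J_h(X^*_\epsilon)\le J_h(Py^*,Pu^*)+O(h^\gamma+\epsilon).\tag{2.4}
$$

*Suppose also that $z_d,u_d\in C^{0,\gamma}(\bar\Omega)$, and that $\|P\check u-U^*\|_h=O(h^\gamma)$ for a regular pair $(\check y,\check u)$ and solutions $(Y^*,U^*)\in\mathcal S_h$. The pair may depend on $h$ if its Hölder norms stay bounded. Then*

$$
|J_h(X^*_\epsilon)-J_h(Py^*,Pu^*)|=O(h^\gamma+\epsilon).\tag{2.5}
$$

**Proof:** Let $(y,u)$ be a regular pair. By Taylor's formula, each central second difference quotient of $y$ differs from the corresponding second derivative by $O(h^\gamma)$. Hence $\|R_0(Py,Pu)\|_h=O(h^\gamma)$. Since $R_0(Py,U)=R_0(Py,Pu)+Pu-U$, Lemma 2.1 gives

$$
|(Py,Pu)-X_0(U)|=O(h^\gamma)\qquad\text{whenever }\|Pu-U\|_h=O(h^\gamma).\tag{2.6}
$$

Apply this to $(y^*,u^*)$ and the admissible control $U=\min(Pu^*,b)$. Together with (2.2), it yields

$$
\rho_\epsilon\le|(Py^*,Pu^*)-X_d|+O(h^\gamma+\epsilon).
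$$

The right side is uniformly bounded, so squaring gives (2.4).

Next apply (2.6) to $(\check y,\check u)$ and $U^*$. In the same way we get $|(P\check y,P\check u)-X_d|\le\rho_\epsilon+O(h^\gamma+\epsilon)$, and so

$$
J_h(P\check y,P\check u)\le J_h(X^*_\epsilon)+O(h^\gamma+\epsilon).\tag{2.7}
$$

The squares of side $h$ centered at the grid points tile $\Omega$ except for a strip of area at most $2h$. For a regular pair the integrands of $J$ are $\gamma$-Hölder, so $J_h(Py,Pu)=J(y,u)+O(h^\gamma)$. The inequality $J(y^*,u^*)\le J(\check y,\check u)$ therefore implies

$$
J_h(Py^*,Pu^*)\le J_h(P\check y,P\check u)+O(h^\gamma).
$$

With (2.7) and (2.4), this proves (2.5). ∎

The case $\epsilon=0$ corresponds to Theorem 2.4 of [3], and (2.5) is the combined estimate that follows it there. Nondegeneracy is not needed for either. Our conditions on $z_d$, $u_d$ and $Pu^*-b$ are not listed in the statement in [3]. Its proof, however, uses Riemann sum bounds for the integrands of $J$ and the inequality $Pu^*\le b+O(h^\gamma)$. Example 3.3 shows that some conditions of this kind are necessary.

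## 3 Examples

**Example 3.1** The order in (1.5) is sharp. Let $n=2$, $m=1$, $A=D=H=I$, $M=\alpha=\lambda=1$, $c=0$, $N=Z_d=(1,0)^T$, $U_d=2$ and $b=3$. The point $X_d$ is feasible for (1.2), so it is the unique solution. It is nondegenerate because $W=(1/2,0)^T$. The second smoothed state equation is $Y_2+\phi_\epsilon(Y_2)=0$, which gives $Y_2=-\epsilon/\sqrt8$. Hence $\|Y^*_\epsilon-Y^*\|\ge\epsilon/\sqrt8$.

**Example 3.2** Nondegeneracy cannot be dropped. Let $n=m=1$, let all matrices and $\alpha,\lambda,b,Z_d$ equal $1$, and let $c=0$ and $U_d=-1$. On the feasible set of (1.2), $J_h$ equals $1+Y^2$ for $Y\le0$ and $1+Y+\frac52Y^2$ for $Y\ge0$. The unique solution is $(0,0)$, and $W=1$.

The smoothed solutions tend to $(0,0)$, so the control bound is eventually inactive. Differentiating $J_h$ along $U=Y+\phi_\epsilon(Y)$ gives

$$
Y^*_\epsilon-1+(U^*_\epsilon+1)\big(1+\phi'_\epsilon(Y^*_\epsilon)\big)=0.
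$$

Thus $\phi'_\epsilon(Y^*_\epsilon)\to0$, which forces $Y^*_\epsilon/\epsilon\to-\infty$.

**Example 3.3** Theorem 2.4 fails for arbitrary bounded measurable data. If $z_d=u_d=q=g=0$, then $(y^*,u^*)=(0,0)$. Changing data at the points with rational coordinates leaves (1.1) unchanged. We make two separate changes of this kind and take $\epsilon=0$.

1. Set $q=-1$ at these points. The discrete optimal value is at least $\frac\alpha2(1-h)^2$, while $J_h(0,0)=0$. So (2.4) fails.
2. Set $(z_d,u_d)=(\check y,\check u)$ at these points, where $\check y=-x_1(1-x_1)x_2(1-x_2)$ and $\check u=-\triangle\check y\le0$. This is a regular pair for which the five-point formula is exact. Hence $(P\check y,P\check u)$ solves (1.2) with value $0$, while $J_h(0,0)$ has a positive limit. So (2.5) fails.

## Appendix: Proof of Example 2.1

Here $8J_h=(Y+20)^2+(U/16-10)^2$. The state equation gives $U=16Y$ for $Y\le0$ and $U=112Y$ for $Y\ge0$. Substituting,

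$$
8J_h=\begin{cases}2(Y+5)^2+450&\text{if }Y\le0,\\ 50(Y-1)^2+450&\text{if }Y\ge0.\end{cases}
$$

The minimum is attained exactly at $(-5,-80)$ and $(1,112)$, and both points satisfy $U\le160$. Their states are nonzero, so both are nondegenerate. ∎
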